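# Extended gradient methods attain Nesterov's rate for ridge-regularized Lipschitz losses and for functions with stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods whose step is a linear combination of the last $m$ gradients, with predetermined real weights and no momentum term. Let $\kappa$ be the condition number. First, for smooth convex Lipschitz losses with a known ridge penalty, we give a method with $m=3$ whose even iterates gain one digit of accuracy every $O(\sqrt\kappa)$ iterations, which is the optimal order. Using a theorem of Jeong and Hong, we show that the best method with $m=1$ needs $\Theta(\kappa^{0.7864\ldots})$ iterations per digit on the same class. For an unknown regularizer with known curvature bounds of ratio $\kappa_0$, a window $m=O(\sqrt{\kappa_0}\log\kappa)$ suffices. Then we consider functions whose Hessian varies by at most a fixed factor $c>1$ and obeys a known Lipschitz bound. Here $m=2$ gives $O(c^2\sqrt\kappa)$ iterations per digit. If the Lipschitz bound is large enough in terms of $c$, then $m=1$ needs $\Omega(\kappa^q)$ for some $q=q(c)>1/2$. All results are in exact arithmetic. The case of arbitrary smooth strongly convex functions remains open.

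**Keywords:** Extended gradient method, Strongly convex optimization, Acceleration, Silver step sizes, Lower bounds

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$, minimum $f^*$ and condition number $\kappa=L/\mu\ge4$. Zhang, Liu and Zhao [1] proposed to move along the sum of the last two gradients. Their experiments with one, two and three gradients suggest that an earlier gradient accelerates the iteration, but their bounds do not improve on gradient descent. To find out how much earlier gradients can contribute, we allow arbitrary weights:

$$x^{k+1}=x^k-\sum_{j=0}^{m-1}\alpha_{k,j}\,g^{k-j},\qquad g^k=\nabla f(x^k), \tag{2}$$

with $g^k=0$ for $k<0$. The real numbers $\alpha_{k,j}$ are fixed before the run. They may depend on the parameters of the function class, but not on $f$ or $x^0$.

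We first recall what is known about acceleration. Momentum methods [2, 3] reuse the previous step, which depends on all past gradients. Nesterov's method needs $O(\sqrt\kappa)$ iterations per digit of accuracy, and this order is optimal [3]. For $m=1$, Chebyshev step sizes reach the same order on quadratics [4]. On general functions, the silver step sizes of Altschuler and Parrilo [5] need $O(\kappa^s)$ iterations per digit, where

$$s=1/\log_2(1+\sqrt2)=0.7864\ldots$$

Following [6–8], Jeong and Hong [9] proved that no predetermined real step sizes improve this order. Adaptive and random step sizes are studied in [10, 11] and lie outside our model.

Less is known for $m>1$. Methods with constant weights are analyzed in [1, 12]. Kuruzov, Dorofeev and Gasnikov [13] show that exact minimization over a window of gradients and steps is uniformly accelerated only if the window has length $\Omega(\sqrt\kappa)$. The limited-memory methods of [14] store running sums of gradients, which (2) cannot do.

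The purpose of this work is to show that two or three gradients already give the optimal order on two familiar classes of problems, and that one gradient does not. The table lists the optimal number of iterations per digit, in the sense of Definition 4.

| Class | One gradient | Several gradients |
|---|---|---|
| Lipschitz loss plus ridge (Theorems 1, 2) | $\Theta(\kappa^{s})$ | $\Theta(\sqrt\kappa)$ for $m\ge3$ |
| Stable Hessian, with $c>1$ fixed and $\Lambda\ge\Lambda_0(c)$ (Theorems 4, 5) | $\Omega(\kappa^{q})$, $q(c)>1/2$ | $\Theta(\sqrt\kappa)$ for $m\ge2$ |

To our knowledge, these are the first polynomial separations between $m=1$ and a constant $m>1$ for (2) on problem (1). Next, we define the classes. Norms are Euclidean, and each class contains functions of every dimension $d$.

**Definition 1.** $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient.

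**Definition 2.** For $G>0$, $\mathcal R_G$ is the class of $f=\phi+\frac\mu2\|\cdot\|^2\in\mathcal F_{\mu,L}$ with $\|\nabla\phi(x)\|\le G$ for all $x$.

**Definition 3.** For $c>1$ and $\Lambda>0$, $\mathcal S_{c,\Lambda}$ is the class of $f\in\mathcal F_{\mu,L}$ that are $C^2$ away from $x^*$ and satisfy, for all $x,y\ne x^*$,

$$\nabla^2f(y)\preceq c\,\nabla^2f(x), \tag{3}$$

$$\|\nabla^2f(y)-\nabla^2f(x)\|\le \Lambda L\,\frac{\|y-x\|}{\delta(x)}\quad\text{if }\|y-x\|\le\frac{\delta(x)}2, \tag{4}$$

where $\delta(x)=\min\{1,\|x-x^*\|\}$.

Condition (3) is a global form of the Hessian stability of [15]. Condition (4) holds whenever the Hessian is $\Lambda L$-Lipschitz.

**Definition 4.** For a class $\mathcal C$, $K_m(\mathcal C)$ is the infimum of all $K>0$ for which there exist weights in (2), a constant $C$ and an integer $b\ge1$ such that

$$\|x^k-x^*\|\le Ce^{-k/K}\qquad\text{for every multiple }k\text{ of }b, \tag{5}$$

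whenever $f\in\mathcal C$ and $\|x^0-x^*\|\le1$.

Throughout, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It satisfies $2/\sqrt\kappa\le\log(1/\beta)\le2/(\sqrt\kappa-1)$.

## 2 Analysis of the three-gradient method

### 2.1 Three-gradient method

If $f\in\mathcal R_G$ and $M$ is large, then $\nabla f(y+Mv)/(\mu M)$ is close to $v$. A distant query therefore returns a new gradient that is almost a multiple of $v$. Repeating such queries keeps a vector available after the gradients that formed it have left the window.

Let $\rho=1-\frac1{8\sqrt\kappa}$ and $M_t=6\kappa\rho^{-t}$. For $t\ge0$, abbreviate

$$w_t=\frac{g^{2t-1}}{\mu M_{t-1}},\qquad v_t=\beta\Big(w_t-\frac{g^{2t}}L\Big),$$

so that $w_0=0$. The method is

$$x^{2t+1}=x^{2t}+M_tv_t,\qquad x^{2t+2}=x^{2t+1}-(M_t-1)v_t-\frac{g^{2t}}L. \tag{6}$$

Both steps are combinations of $g^{2t-1}$ and $g^{2t}$. Hence (6) has the form (2) with $m=3$, and its weights depend only on $\mu$ and $L$.

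### 2.2 Convergence result

We need the standard potential function of Nesterov's method; see [16]. For $f\in\mathcal F_{\mu,L}$, define the step $\mathcal N(y,w)=(y^+,w^+)$ by

$$w^+=\beta\Big(w-\frac{\nabla f(y)}L\Big),\qquad y^+=y-\frac{\nabla f(y)}L+w^+,$$

and put

$$V(y,w)=\Big(\tfrac2\mu\big(f(y-w)-f^*\big)+\|y+\sqrt\kappa\,w-x^*\|^2\Big)^{1/2}.$$

**Lemma 1.** For every $\kappa\ge1$, the following hold.

(i) $V(\mathcal N(y,w))\le\big(1-\frac1{2\sqrt\kappa}\big)V(y,w)$.

(ii) $\|y-x^*\|\le V(y,w)$ and $\|w\|\le\sqrt{2/\kappa}\,V(y,w)$.

(iii) $V$ is $\sqrt{2\kappa}$-Lipschitz in each argument. In particular, $V(y,0)\le\sqrt{2\kappa}\|y-x^*\|$.

*Proof.* Assume $x^*=0$ and $f^*=0$. Write $\theta=1/\sqrt\kappa$, $g=\nabla f(y)$, $u=y-w$ and $z=y+w/\theta$.

(i) The new values of $u$ and $z$ are $u^+=y-g/L$ and $z^+=(1-\theta)z+\theta y-\theta g/\mu$. Smoothness gives $f(u^+)\le f(y)-\|g\|^2/(2L)$. Expanding $\|z^+\|^2$ and using convexity of the squared norm, we obtain

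$$f(u^+)+\tfrac\mu2\|z^+\|^2\le(1-\theta)\big[f(y)-\langle g,w\rangle+\tfrac\mu2\|z\|^2\big]+\theta\big[f(y)-\langle g,y\rangle+\tfrac\mu2\|y\|^2\big].$$

The first bracket is at most $f(u)+\frac\mu2\|z\|^2$ by convexity, and the second is at most $0$ by strong convexity. Taking square roots proves (i).

(ii) We have $\|u\|^2+\|z\|^2\le V^2$. The point $y$ is a convex combination of $u$ and $z$, and $w=(z-u)/(1+\sqrt\kappa)$.

(iii) Since $\|\nabla f\|^2\le2Lf$, the function $\sqrt{2f/\mu}$ is $\sqrt\kappa$-Lipschitz. Thus $V$ is the Euclidean norm of two quantities, each $\sqrt\kappa$-Lipschitz in $y$ and in $w$. □

**Theorem 1.** Let $f\in\mathcal R_G$, let $\{x^k\}$ be generated by (6), and put $B=\sqrt{2\kappa}\|x^0-x^*\|+4G/\mu$. Then, for all $t\ge0$,

$$\|x^{2t}-x^*\|\le B\Big(1-\frac1{8\sqrt\kappa}\Big)^t,\qquad \|x^{2t+1}-x^{2t}\|\le9\sqrt\kappa\,B.$$

*Proof.* Write $V_t=V(x^{2t},w_t)$. Adding the two steps in (6) gives $(x^{2t+2},v_t)=\mathcal N(x^{2t},w_t)$. Moreover,

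$$w_{t+1}=\frac{\mu x^{2t+1}+\nabla\phi(x^{2t+1})}{\mu M_t}=v_t+\frac1{M_t}\Big(x^{2t}+\frac{\nabla\phi(x^{2t+1})}\mu\Big).$$

Since $x^*=-\nabla\phi(x^*)/\mu$, Lemma 1(ii) yields $\|w_{t+1}-v_t\|\le(V_t+2G/\mu)/M_t$. Parts (i) and (iii) of the lemma now give

$$V_{t+1}\le\Big(1-\frac1{2\sqrt\kappa}\Big)V_t+\frac{\sqrt{2\kappa}}{M_t}\Big(V_t+\frac{2G}\mu\Big)\le\Big(1-\frac1{4\sqrt\kappa}\Big)V_t+\frac{B\rho^t}{8\sqrt\kappa}.$$

As $V_0\le B$, induction shows $V_t\le B\rho^t$, which implies the first bound. The second follows from $M_t\|v_t\|\le M_t\sqrt{2/\kappa}\,V_t\le6\sqrt{2\kappa}\,B$. □

**Remark 1.** The odd iterates are bounded but need not converge to $x^*$. Until the error bound reaches $\varepsilon B$, all weights have size $O(1/(\mu\varepsilon))$.

### 2.3 Comparison with the gradient method

We use the following result of Jeong and Hong.

**Lemma 2** ([9, Theorem 1.2]). There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge2$ and $0<\varepsilon<1$. If $N$ predetermined real step sizes guarantee $\|x^N-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$ for gradient descent on every $f\in\mathcal F_{\mu,L}$ from every $x^0$, then $N\ge c_1\kappa^s\log(1/\varepsilon)$.

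Lemma 2 does not apply directly to $\mathcal R_G$, because gradient descent might also profit from distant queries. The next lemma rules this out.

**Lemma 3.** Suppose that gradient descent with real step sizes $\{\alpha_k\}$ satisfies (5) on $\mathcal R_G$. Then there is $C'$ such that

$$\|x^k-x^*\|\le C'e^{-k/K}\|x^0-x^*\|$$

for every multiple $k$ of $b$, every $f\in\mathcal F_{\mu,(L+\mu)/2}$ and every $x^0$.

*Proof.* Put

$$L_1=\frac{L-\mu}2,\qquad\gamma=\frac{\min\{L_1,G/2\}}{2b},\qquad c_0=\frac{\gamma}{32b^2(\mu+G)}\le1.$$

For $0\le i\le b$, let $\mathcal H_i$ consist of the functions $\phi+\frac\mu2\|\cdot\|^2$ where $\phi$ is convex, $(L_1+2i\gamma)$-smooth and $(G/2+2i\gamma)$-Lipschitz, with $\nabla\phi(0)=0$. These functions lie in $\mathcal R_G$ and have minimizer $0$. In Steps 1 and 2, all trajectories start in the unit ball.

Call $j\ge1$ a *record of height* $\Delta\in(0,1]$ if there are a unit vector $u$ and $a\in[0,1]$ such that

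$$\langle u,x^k\rangle\le a\quad(k<j),\qquad\langle u,x^j\rangle\ge a+\Delta.$$

*Step 1. Move a record forward.* Let $f\in\mathcal H_i$ with $i<b$ have a record $j$ of height $\Delta$. Let $n$ be the least multiple of $b$ with $n\ge j$, and assume $\Delta>3Ce^{-n/K}$. By (5), $j<n$. We show that some function in $\mathcal H_{i+1}$ has a record in $(j,n]$ of height $c_0\Delta^2$.

Let $\chi$ be a function with $\chi'(t)=\min\{1,\max\{t,0\}\}$. Add a coordinate $z\in\mathbb R$ and define

$$\tilde f(x,z)=f(x)+\tfrac\mu2z^2+\gamma\,\chi(\langle u,x\rangle+z-a).$$

Then $\tilde f\in\mathcal H_{i+1}$. Let $(x^k,z^k)$ now denote its trajectory from $(x^0,0)$. The new term is inactive before time $j$. So up to time $j$ this is the old trajectory, with $z^k=0$.

Put $p_k=\langle u,x^k\rangle+z^k-a$. We have $p_j\ge\Delta$, while (5) gives $p_n<\Delta/2$. Let $l\in(j,n]$ be the first index after $j$ with $p_l<\Delta/2$.

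Set $\zeta=bc_0\Delta^2\le1$, and suppose that $|z^k|\le\zeta$ for all $j\le k\le l$. For $j\le k<l$ we then have

$$\partial_z\tilde f(x^k,z^k)\ge\frac{\gamma\Delta}2-\mu\zeta\ge\frac{\gamma\Delta}4,\qquad\text{hence}\qquad|\alpha_k|\le\frac{8\zeta}{\gamma\Delta}=\frac\Delta{4b(\mu+G)}.$$

Because $\tilde f\in\mathcal R_G$ and $a\le1$, it follows that

$$p_{k+1}\ge(1-\mu|\alpha_k|)p_k-(\mu+2G)|\alpha_k|\ge\min\{p_k,\Delta\}-\frac\Delta{2b}.$$

Since $l-j<b$, this gives $p_l>\Delta/2$, a contradiction.

So there is a first $k\in(j,l]$ with $|z^k|>\zeta$. For the appropriate sign, the running maximum of $\pm z$ rises from $0$ to more than $\zeta$ in fewer than $b$ steps. One of these steps raises it by at least $\zeta/b=c_0\Delta^2$, from a value in $[0,\zeta]$. This is the required record.

*Step 2. Bound all iterates.* Let $f\in\mathcal H_0$ have a record $j$ of height $\Delta$. Step 1 cannot be applied $b$ times in succession, since $n-j<b$. The successive heights are $(c_0\Delta)^{2^i}/c_0$, so

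$$(c_0\Delta)^{2^b}\le3Ce^{-j/K}.$$

Thus $\Delta\le e_j$ for a summable sequence $\{e_j\}$ that does not depend on $f$ or $x^0$.

Put $r=\min\{1,G/(2L_1)\}$. Choose $j_0$ with $\sum_{j>j_0}e_j\le r/2$, and let $r_0=\frac r2\prod_{k<j_0}(1+L|\alpha_k|)^{-1}$. Suppose $\|x^0\|\le r_0$, and write $R_j=\max_{k\le j}\|x^k\|$. Then $R_{j_0}\le r/2$.

If $R_{j-1}\le1$ and $R_j>R_{j-1}$, then $j$ is a record of height $\min\{1,R_j-R_{j-1}\}$, with $u=x^j/\|x^j\|$ and $a=R_{j-1}$. For $j>j_0$ this forces $R_j-R_{j-1}\le e_j$. By induction, $R_j\le r$ for all $j$.

*Step 3. Remove the Lipschitz condition.* Let $f\in\mathcal F_{\mu,(L+\mu)/2}$ and $x^0\neq x^*$. Replacing $f$ by $f(x^*+t\,\cdot)/t^2$ for a suitable $t>0$, we may assume $x^*=0$ and $\|x^0\|=r_0$. The function $\phi=f-\frac\mu2\|\cdot\|^2$ is convex and $L_1$-smooth, so its conjugate $\phi^*$ is $1/L_1$-strongly convex. Define

$$\tilde\phi(x)=\max_{\|y\|\le G/2}\{\langle y,x\rangle-\phi^*(y)\}.$$

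This function is convex, $L_1$-smooth and $G/2$-Lipschitz. Its gradient equals $\nabla\phi$ wherever $\|\nabla\phi\|\le G/2$, in particular on the ball of radius $r$. By Step 2, the trajectory of $\tilde\phi+\frac\mu2\|\cdot\|^2\in\mathcal H_0$ stays in this ball. It is therefore also the trajectory of $f$, and the claim holds with $C'=C/r_0$. □

**Theorem 2.** For every $G>0$, the following hold.

(i) $(\sqrt\kappa-1)/2\le K_m(\mathcal R_G)\le16\sqrt\kappa$ for every $m\ge3$.

(ii) $K_1(\mathcal R_G)=\Theta(\kappa^s)$, with absolute constants.

*Proof.* (i) The upper bound follows from Theorem 1. For the lower bound we truncate Nesterov's chain function [3]. Fix $k$, put $a=\min\{1,G/L\}/\sqrt{k+1}$, and let $h$ be the Huber function with $h'(t)=\max\{-a,\min\{t,a\}\}$. On $\mathbb R^{k+1}$, define

$$\phi(x)=\frac{L-\mu}4\Big(h(a-x_1)+\sum_{i=1}^kh(x_i-x_{i+1})+(1-\beta)h(x_{k+1})\Big).$$

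This function is convex and $(L-\mu)$-smooth. Its partial derivatives are at most $La/2$ in absolute value, so $f=\phi+\frac\mu2\|\cdot\|^2\in\mathcal R_G$.

The identity $(1-\beta)^2/\beta=4/(\kappa-1)$ shows that the minimizer is $x_i^*=a\beta^i$, which has norm at most $1$. Starting from $x^0=0$, each iterate $x^j$ of (2) is supported on the first $j$ coordinates. Hence $\|x^k-x^*\|\ge a\beta^{k+1}$. Letting $k\to\infty$ in (5) gives $1/K\le\log(1/\beta)$.

(ii) A silver schedule halves the squared distance to $x^*$ in $O(\kappa^s)$ steps [5], and repeating it gives the upper bound. Conversely, if (5) holds with $m=1$, then Lemmas 2 and 3 give

$$k\ge c_1\Big(\frac{\kappa+1}2\Big)^s\Big(\frac{2k}K-2\log C'\Big)$$

for all large multiples $k$ of $b$. Letting $k\to\infty$ yields $K\ge c_1\kappa^s$. □

### 2.4 General regularizers

Method (6) uses the exact ridge weight. With a longer window, curvature bounds on the regularizer are enough.

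**Theorem 3.** Let $\mu\le\mu_0\le L_0\le L$, $\kappa_0=L_0/\mu_0$ and $n=\lceil2\sqrt{\kappa_0}\log(20\kappa^2)\rceil$. There are weights with $m=2n+2$, depending only on $\mu,L,\mu_0,L_0$, with the following property. If $f\in\mathcal F_{\mu,L}$ and $\sup_x\|\nabla f(x)-\nabla f_0(x)\|\le G$ for some $f_0\in\mathcal F_{\mu_0,L_0}$, then

$$\|x^k-x^*\|\le Be^{-k/(24\sqrt\kappa)},\qquad B=\sqrt{2\kappa}\|x^0-x^*\|+144G/\mu,$$

for every multiple $k$ of $2n+1$.

*Proof.* In this proof, $\rho=e^{-n/(8\sqrt\kappa)}$ and $M_t=L\kappa\rho^{-t-1}$.

*Step 1. Define one round.* Round $t$ starts from $(y_t,w_t)$, where $(y_0,w_0)=(x^0,0)$. It first takes $n$ Nesterov steps and obtains $(\bar y,v)=\mathcal N^n(y_t,w_t)$. Next, consider

$$F(u)=M_t^{-2}f_0(\bar y+M_tu)-\langle v,u\rangle\in\mathcal F_{\mu_0,L_0}.$$

Take $n$ Nesterov steps on $F$ from $(0,0)$, with parameters $\mu_0,L_0$. In these steps, replace $\nabla F(u)$ by $M_t^{-1}\nabla f(\bar y+M_tu)-v$, which differs from it by at most $G/M_t$. Let $u_0,\dots,u_n$ be the resulting points. The method visits $\bar y+M_tu_i$ for $0\le i\le n$, and then sets

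$$y_{t+1}=\bar y,\qquad w_{t+1}=M_t^{-1}\nabla f(\bar y+M_tu_n).$$

A round evaluates $2n+1$ gradients. Each move is a fixed combination of those evaluated so far and the last gradient of the previous round. So the method has the form (2) with $m=2n+2$, and $x^{(2n+1)t}=y_t$.

*Step 2. Bound $\|w_{t+1}-v\|$.* Let $u^*$ minimize $F$. By Lemma 1(iii), each gradient error adds at most $3\sqrt{2\kappa_0}\,G/(L_0M_t)$ to the potential of $F$. Lemma 1 and the choice of $n$ therefore give

$$\|u_n-u^*\|\le\frac{\sqrt{2\kappa_0}}{20\kappa^2}\|u^*\|+\frac{9G}{\mu_0M_t}.$$

With $\bar V=V(\bar y,v)$, Lemma 1(ii) yields

$$\mu_0\|u^*\|\le\|\nabla F(0)\|\le\|v\|+\frac{L\bar V+G}{M_t}\le\frac{5\bar V}{2\sqrt\kappa}+\frac G{M_t}.$$

Since $\|w_{t+1}-v\|\le L_0\|u_n-u^*\|+G/M_t$ and $\kappa_0\le\kappa$, we obtain

$$\sqrt{2\kappa}\,\|w_{t+1}-v\|\le\frac{\bar V}{4\sqrt\kappa}+\frac{16\kappa^{3/2}G}{M_t}.$$

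*Step 3. Combine the rounds.* Put $V_t=V(y_t,w_t)$. Then $\bar V\le\rho^4V_t$, and Step 2 gives

$$V_{t+1}\le\rho^2V_t+\frac{B\rho^{t+1}}{9\sqrt\kappa}.$$

As $1-\rho\ge1/(9\sqrt\kappa)$ and $V_0\le B$, induction shows $V_t\le B\rho^t$. The claim follows from $n/(2n+1)\ge1/3$. □

## 3 Analysis of the two-gradient method

### 3.1 Two-gradient method

After a very short step, the difference of two consecutive gradients approximates a Hessian–vector product, as in Jacobian-free Newton–Krylov methods [17]. If each step is much longer than the one before, these products can be chained by Horner's rule without returning to the starting point.

Given $P(\lambda)=\sum_{i=0}^{n-1}p_i\lambda^i$ and $\tau\in(0,1]$, consider the block of $n$ steps

$$\begin{aligned}x^1&=x^0-\tau^{n-1}p_{n-1}\,g^0,\\ x^{j+1}&=x^j-\tau^{n-1-j}p_{n-1-j}\,g^j+\tau^{-1}(g^j-g^{j-1}),\qquad1\le j<n.\end{aligned} \tag{7}$$

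Repeating this block gives a method of the form (2) with $m=2$.

**Lemma 4.** Let $f\in\mathcal S_{c,\Lambda}$, $D\ge1$, $0<\|x^0-x^*\|\le D$ and $H=\nabla^2f(x^0)$. There are $C_1,\tau_0>0$, depending only on $P,n,L,\Lambda,D$, such that for $\tau\le\tau_0$,

$$\|x^n-(x^0-P(H)g^0)\|\le C_1\tau\|g^0\|.$$

*Proof.* All implied constants depend only on $P,n,L,\Lambda,D$. Put $d_j=\tau^{j-n}(x^{j-1}-x^j)$ for $1\le j\le n$. Then (7) becomes

$$d_1=p_{n-1}g^0,\qquad d_{j+1}=p_{n-1-j}\,g^j+\tau^{j-n}(g^{j-1}-g^j).$$

The last term has norm at most $L\|d_j\|$, and $\|g^j\|\le\|g^0\|+L\sum_{i\le j}\|d_i\|$. By induction, $\|d_j\|=O(\|g^0\|)$ uniformly in $\tau\le1$. Consequently, $x^j-x^0$ and $g^j-g^0$ are $O(\tau\|g^0\|)$ for $j<n$.

Since $\|g^0\|\le LD\,\delta(x^0)$, condition (4) applies when $\tau$ is small. It gives $\nabla^2f=H+O(\tau)$ on each segment $[x^{j-1},x^j]$ with $j<n$. Hence

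$$d_{j+1}=p_{n-1-j}\,g^0+Hd_j+O(\tau\|g^0\|).$$

This is Horner's rule, so $d_n=P(H)g^0+O(\tau\|g^0\|)$. Finally, $x^n=x^{n-1}-d_n$. □

### 3.2 Convergence result

**Theorem 4.** Let $n=\lceil\sqrt\kappa\rceil$. There are $P$ and $\tau$, depending only on $\mu,L,c,\Lambda$, such that repeating (7) gives

$$f(x^{tn})-f^*\le\Big(1-\frac1{4c^2}\Big)^t\big(f(x^0)-f^*\big)$$

for all $t\ge0$, $f\in\mathcal S_{c,\Lambda}$ and $\|x^0-x^*\|\le1$. Moreover, for every $m\ge2$,

$$(\sqrt\kappa-1)/2\le K_m(\mathcal S_{c,\Lambda})\le8c^2\lceil\sqrt\kappa\rceil.$$

*Proof.* Let $Q$ be the Chebyshev polynomial of degree $n$ for $[\mu,L]$, normalized by $Q(0)=1$. On this interval, $|Q|\le2\beta^n\le2e^{-2}<1/3$. Take

$$P(\lambda)=\frac{3(1-Q(\lambda))}{4c\lambda},\qquad\text{so that}\qquad\frac1{2c}\le\lambda P(\lambda)\le\frac1c\quad\text{on }[\mu,L].$$

We follow the analysis of damped Newton steps in [15]. Let $x\ne x^*$, $g=\nabla f(x)$ and $H=\nabla^2f(x)$. By (3), $H/c\preceq\nabla^2f\preceq cH$ away from $x^*$. Since $\nabla f$ is Lipschitz, these bounds can be integrated along any segment. The upper bound gives

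$$f(x-P(H)g)\le f(x)-\tfrac12\langle g,P(H)g\rangle\le f(x)-\tfrac1{4c}\langle g,H^{-1}g\rangle.$$

The lower bound gives $f(x)-f^*\le\frac c2\langle g,H^{-1}g\rangle$. Thus the exact step multiplies $f-f^*$ by at most $1-1/(2c^2)$.

The function $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz, and $\|g\|^2\le2L(f(x)-f^*)$. By Lemma 4 with $D=\sqrt\kappa$, one block therefore multiplies $\sqrt{f-f^*}$ by at most

$$\sqrt{1-1/(2c^2)}+C_1L\tau.$$

Fix $\tau\le\tau_0$ so that this is at most $\sqrt{1-1/(4c^2)}$. Then $f$ decreases from block to block, so every block starts within distance $\sqrt\kappa$ of $x^*$ and the argument can be repeated. A block that starts at $x^*$ stays there. This proves the rate and the upper bound on $K_m$.

For the lower bound, apply (2) to $f(x)=\lambda x^2/2$ with $x^0=1$. Then $x^k$ is a polynomial in $\lambda$ of degree at most $k$, with value $1$ at $\lambda=0$. By the extremal property of Chebyshev polynomials, its maximum modulus on $[\mu,L]$ is at least $\beta^k$. □

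**Remark 2.** The first step of (7) has size of order $\tau^{n-1}$, so a direct implementation needs a number of digits that grows with $n$. We do not propose (7) as a floating-point algorithm.

### 3.3 Comparison with the gradient method

We now show that one gradient is not enough, however close $c$ is to $1$. The hard functions are multiples of one planar function with finely rippled level sets. Identify $\mathbb R^2$ with $\mathbb C$. For an integer $n\ge200$, put

$$\eta=\min\Big\{\frac12,\frac{c-1}{c+1}\Big\},\qquad\epsilon=\frac\eta{n^2},\qquad\nu=\frac\eta{2n},\qquad\psi(re^{i\theta})=\frac{r^2}2(1+\epsilon\cos n\theta).$$

At $z=re^{i\theta}\neq0$ we have $\nabla\psi(z)=z(1+\epsilon\cos n\theta-i\nu\sin n\theta)$. In the polar frame,

$$\nabla^2\psi=(1+\epsilon\cos n\theta)I-\begin{pmatrix}0&\nu\sin n\theta\\ \nu\sin n\theta&\frac\eta2\cos n\theta\end{pmatrix}.$$

Thus $\|\nabla^2\psi-I\|\le\epsilon+\nu+\eta/2\le\eta$, which gives (3). The third derivatives of $\psi$ are homogeneous of degree $-1$, which gives (4). So there is $\Lambda_0=\Lambda_0(\eta,n)$ such that

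$$\lambda\psi\in\mathcal S_{c,\Lambda_0}\qquad\text{for all }\lambda\in[\lambda_1,\lambda_2]:=[2\mu,2L/3]. \tag{8}$$

Define $\Gamma(h)=\big||1-h|-\epsilon|h|\big|$, except that this value is doubled when $h>0$ and $\nu/8\le1/h-1\le\nu/4$.

**Lemma 5.** For every real $h$, the image of the closed unit disk under $T_h(z)=z-h\nabla\psi(z)$ contains the disk of radius $\Gamma(h)$ about $0$.

*Proof.* The case $h=0$ is trivial. Otherwise put $\xi=1/h-1$, so that

$$T_h(e^{i\theta})=he^{i\theta}\omega(\theta),\qquad\omega(\theta)=\xi-\epsilon\cos n\theta+i\nu\sin n\theta.$$

The map $T_h$ is positively homogeneous. It therefore suffices to find, on every ray from $0$, a point of this curve with modulus at least $\Gamma(h)$. If $|\xi|=\epsilon$, then $\Gamma(h)=0$ and there is nothing to prove.

Suppose $|\xi|\ne\epsilon$. Since $\nu\ge\epsilon$, we have $|\omega|\ge|\xi-\epsilon e^{-in\theta}|\ge\big||\xi|-\epsilon\big|$. The winding number of $\omega$ about $0$ is $0$ if $|\xi|>\epsilon$, and $-n$ if $|\xi|<\epsilon$. The curve thus has winding number $1$ or $1-n$, and so meets every ray. This proves the undoubled bound.

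Now let $\nu/8\le\xi\le\nu/4$. On the arc $\pi/6\le n\theta\le\pi/2$ we have $\operatorname{Im}\omega\ge\nu/2\ge2|\xi-\epsilon|$. At the two endpoints, $\operatorname{Re}\omega/\operatorname{Im}\omega$ equals

$$\frac{2\xi}\nu-\frac{2\sqrt3}n\qquad\text{and}\qquad\frac\xi\nu.$$

These numbers lie in $[0,1/2]$ and differ by more than $0.1$, so $\arg\omega$ changes by more than $0.08$ along the arc. The argument of $T_h(e^{i\theta})$ hence changes by more than $0.08-\pi/(3n)>2\pi/n$. Since $T_h$ commutes with rotation by $2\pi/n$, the images of the $n$ rotated arcs meet every ray. □

**Theorem 5.** For every $c>1$ there are $q>1/2$, $\Lambda_0>0$ and $c_2>0$, depending only on $c$, such that

$$K_1(\mathcal S_{c,\Lambda})\ge c_2\kappa^q\qquad\text{for all }\Lambda\ge\Lambda_0\text{ and }\kappa\ge4.$$

*Proof.* *Step 1. Choose $n$ and $q$.* The integral

$$J(q)=\int_0^\infty\log\Gamma(h)\,h^{-1-q}\,dh$$

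converges absolutely and is continuous for $0<q<1$. The substitution $h=t^{-2}$ gives

$$\int_0^\infty\log|1-h|\,h^{-3/2}\,dh=2\int_0^\infty\log|1-t^{-2}|\,dt=0.$$

Subtracting this identity from $J(1/2)$ and substituting $\xi=1/h-1$, we obtain

$$J(1/2)=\int_{-1}^\infty\log\Big|1-\frac\epsilon{|\xi|}\Big|\frac{d\xi}{\sqrt{1+\xi}}+\log2\int_{\nu/8}^{\nu/4}\frac{d\xi}{\sqrt{1+\xi}}.$$

In the first integral, the range $|\xi|\le2\epsilon$ contributes $O(\epsilon)$. Elsewhere the logarithm is at most $2\epsilon/|\xi|$ in absolute value. So for fixed $\eta$ the first term is $O(\epsilon\log(1/\epsilon))=O(n^{-2}\log n)$. The second term is at least $\nu/16=\eta/(32n)$. Fix $n$ so large that $J(1/2)>0$, and then fix $q\in(1/2,1)$ with $J(q)>0$.

*Step 2. Average one step over $\lambda$.* We claim that there is $C_2=C_2(c)$ such that, for every real $\alpha$,

$$I(\alpha):=\int_{\lambda_1}^{\lambda_2}\log\Gamma(\alpha\lambda)\,\lambda^{-1-q}\,d\lambda\ge-C_2\lambda_2^{-q}. \tag{9}$$

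For $\alpha\le0$ the integrand is nonnegative. For $\alpha>0$,

$$I(\alpha)=\alpha^q\int_{\alpha\lambda_1}^{\alpha\lambda_2}\log\Gamma(h)\,h^{-1-q}\,dh.$$

With $h_0=2/(1-\epsilon)$, we have $\Gamma\le1$ on $(0,h_0]$ and $\Gamma\ge1$ on $[h_0,\infty)$. Since $J(q)>0$, there is $h_1\ge h_0$ such that the integral over $(0,h_1)$ is nonnegative.

Suppose $\alpha\lambda_2\ge h_1$. If $\alpha\lambda_1\ge h_0$, the integrand is nonnegative. If $\alpha\lambda_1<h_0$, the integral is at least the one over $(0,h_1)$. In both cases $I(\alpha)\ge0$. In the remaining case $\alpha\lambda_2<h_1$, we have

$$I(\alpha)\ge-\Big(\frac{h_1}{\lambda_2}\Big)^q\int_0^{h_0}|\log\Gamma(h)|\,h^{-1-q}\,dh.$$

This proves (9).

*Step 3. Sum over the steps.* Let $\alpha_0,\dots,\alpha_{N-1}$ be real step sizes. Sum (9) over them and divide by $\int_{\lambda_1}^{\lambda_2}\lambda^{-1-q}d\lambda$. Since $\lambda_2/\lambda_1=\kappa/3$, some $\lambda\in[\lambda_1,\lambda_2]$ satisfies

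$$\prod_{k<N}\Gamma(\alpha_k\lambda)\ge\exp\Big(-\frac{qC_2N}{(\kappa/3)^q-1}\Big).$$

By Lemma 5 and homogeneity, $N$ gradient steps on $\lambda\psi$ map the unit disk onto a set containing the disk whose radius is this product. Hence $\|x^N\|$ is at least the right side for some $\|x^0\|\le1$. In view of (8), letting $N\to\infty$ in (5) gives $K\ge((\kappa/3)^q-1)/(qC_2)$. For $\kappa\ge4$, this is at least $c_2\kappa^q$ with $c_2=(3^{-q}-4^{-q})/(qC_2)$. □

**Remark 3.** Averaging $\log|1-\alpha\lambda|$ over the curvature $\lambda$ is a classical device for quadratics. It is also used in [9], where hard trajectories are constructed backward from the last iterate. Lemma 5 likewise selects the starting point last.

## 4 Examples

We ran no numerical experiments. The following problems illustrate the assumptions.

**Regularized logistic and Huber regression.** Let $f(x)=\sum_i\ell_i(\langle a_i,x\rangle)+\frac\mu2\|x\|^2$, where each $\ell_i$ is convex, smooth and Lipschitz. Then $f\in\mathcal R_G$ for some $G$. Method (6) applies without knowledge of $G$.

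**Smoothed LASSO.** Let $f(x)=\frac12\|Ax-y\|^2+\lambda\sum_ih_\theta(x_i)$, where $h_\theta$ is the Huber approximation of the absolute value and $A$ has full column rank. Theorem 3 applies with $f_0(x)=\frac12\|Ax-y\|^2$ and $G=\lambda\sqrt d$. As $\theta\to0$ with the data fixed, $\sqrt\kappa$ grows like $\theta^{-1/2}$, while the window grows only like $\log(1/\theta)$. The underdetermined instances tested in [1] are not strongly convex and are not covered.

**Regression with well-conditioned losses.** Let $f(x)=\sum_i\ell_i(\langle a_i,x\rangle)$, where $1\le\ell_i''\le c$, each $\ell_i''$ is Lipschitz, and the $a_i$ span $\mathbb R^d$. Then $f\in\mathcal S_{c,\Lambda}$ for some $\Lambda$, however ill-conditioned the data are, and Theorem 4 applies.

## 5 Conclusions

With signed and time-varying weights, earlier gradients can lower the exponent of the condition number. Three gradients attain the optimal order $\sqrt\kappa$ for ridge-regularized Lipschitz losses, where predetermined gradient descent is limited to the silver order. Two gradients attain it for stable Hessians with a known Lipschitz bound, where predetermined gradient descent is polynomially slower once that bound is large enough.

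Each construction uses structure beyond smoothness and strong convexity: the first uses the gradient far from the minimizer, and the second uses the local Hessian. We have not determined $K_2(\mathcal R_G)$, nor $K_m(\mathcal F_{\mu,L})$ for fixed $m\ge2$. Theorem 1 does show that, for $m\ge3$, a lower bound on $K_m(\mathcal F_{\mu,L})$ of order larger than $\sqrt\kappa$ cannot be proved with functions from a single class $\mathcal R_G$.
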